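# Discarding a Massive Table While Keeping the $L_p$ Distances Between Its Large Subtables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mining algorithms for tabular data spend much of their time comparing large rectangular regions. Cormode, Indyk, Koudas and Muthukrishnan accelerate these comparisons with a pool of sketches that is larger than the table. We ask how much must be kept if the table is thrown away and only subtables of size at least $a\times b$ will be compared.

Fix any finite $p\ge0$ and a table of $N$ polynomially bounded integers. Up to factors polynomial in $\log N$ and $1/\epsilon$, we show that $N/\max(a,b)$ bits suffice to report the $L_p$ distance between any two such subtables of equal shape within a factor $1\pm\epsilon$. If the error is measured against the distance between slightly taller subtables, $N/(ab)$ bits suffice. Queries take time polynomial in $\log N$ and $1/\epsilon$, and the summaries are built in randomized polynomial time. Both sizes are optimal up to the same factors when the table is at least $4a\times4b$. The results include $p>2$, where stable distributions do not exist, and they fail for $p=\infty$.

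## 1. Introduction

Consider an archive of call volumes, indexed by station and time. An analyst may compare any week with any other week, starting at any minute, but is unlikely to compare two single readings. Cormode, Indyk, Koudas and Muthukrishnan [6] support such comparisons by sketching every subtable of dyadic size and adding four overlapping sketches at query time. For $0<p\le2$ this gives a $4+\epsilon$ approximation, from $O(\log^2N)$ sketches per table entry. Their setting suggests two further questions.

First, *can the table be discarded?* If the subtables come from a fixed tiling and $p\le2$, one sketch per tile is enough. Once they may start anywhere, there are about $N$ of them of each shape. Two of them may also agree in all but one entry, and a relative error guarantee must detect that entry under every alignment.

Second, *must $p$ be at most 2?* For larger $p$, linear sketches of vectors of length $n$ need about $n^{1-2/p}$ bits [3]. An archive, however, can be inspected as a whole before it is summarized.

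Throughout, the table has $N$ integer entries of magnitude $N^{O(1)}$, the exponent $p\in[0,\infty)$ is fixed, and $0<\epsilon\le1/4$. The case $p=0$ means Hamming distance. The notation $\tilde O$ hides a factor $(\epsilon^{-1}\log N)^C$, where $C$ depends on $p$. A query names two subtables of the same height $u$ and width $v$. Let $D$ be their distance. Let $D^+$ be their distance after each is extended by $\lfloor\epsilon u\rfloor$ rows above and below, reading zeros outside the table. We prove the following.

1. A summary of $\tilde O(N/b)$ bits gives $(1\pm\epsilon)D$ in $\tilde O(1)$ time for every query of width at least $b$. Transposing if necessary, $\tilde O(N/\max(a,b))$ bits handle all queries with $u\ge a$ and $v\ge b$ (Theorem 10).

2. A summary of $\tilde O(N/(ab))$ bits gives $D\pm\epsilon D^+$ in $\tilde O(1)$ time for all queries with $u\ge a$ and $v\ge b$ (Theorem 9). Up to the hidden factor, this is the cost of sketching one fixed tiling.

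3. For tables of size at least $4a\times4b$, both bounds are optimal up to the hidden factor. The exponent $C$ must grow with $p$, and $p=\infty$ requires $\Omega(N)$ bits (Theorem 11).

Thus arbitrary alignment in both directions costs only polylogarithmic factors, provided the top and bottom edges may be slightly blurred. Making all four edges sharp costs a further factor of $\min(a,b)$.

The summaries are static. They are built in polynomial time, and we do not achieve the near-linear preprocessing time of [6].

## 2. Related Work

Most of the closest work concerns strings. Golan et al. [8] approximate the Hamming distance under every rotation of two strings of length $w$, with sketches of size $\tilde O(\sqrt w)$. Their sketches are computed separately for each string, which we do not require. They cover rotations of whole strings rather than arbitrary substrings. Streaming algorithms [5, 13, 14] compare one fixed pattern with every window of a text, for Hamming distance or for $p\le2$. The recent algorithm of Uznański [14] uses sampled Fourier coefficients, as we do. Boneh et al. [4] answer exact Hamming queries between arbitrary substrings, with $\tilde O(n^2/q)$ preprocessing and $O(q)$ query time over constant alphabets.

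We know of no earlier summary of $\tilde O(N/b)$ bits for all pairs of windows of length at least $b$, even for Hamming distance on a single row. Ours uses polylogarithmically many bits per window length of data, for every finite $p$.

We borrow several tools: threshold sampling for inner products from Daliri et al. [7], exponential start times from Miller, Peng and Xu [11], and lattice decoding with a precomputed dual in the manner of Lagarias, Lenstra and Schnorr [9] and Babai [1]. Describing a nearly periodic string by its difference from a reference appears in [8]. Dissociated sets, averaging over Følner boxes and randomly shifted grids are standard. The new steps are to make the references consistent under all alignments (Section 3.3), and to reduce a comparison to a correlation of just two arrays (Section 3.4). The second step is what permits $p>2$.

## 3. Summaries: Definition and Computation

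We first sketch arrays of small norm, with additive error. We then show that the difference between two close subtables can be expressed through such arrays, drawn from a small collection.

### 3.1. Preliminaries

The table $x$ has $n_1$ rows and $n_2$ columns, and is extended by zeros to $\mathbb Z^2$. Until the end of Section 3.5 we take $p\ge1$ and allow entries to be vectors of dimension at most $N^2$, with $O(\log N)$-bit coordinates. Distinct entries, including zero, are assumed to be at $L_p$ distance at least 1.

A *cell* is a position together with a coordinate. We write $\|f\|_{p,I}$ for the $L_p$ norm of $f$ over the cells with position in $I$. If each cell holds a vector $g\in\mathbb R^k$, its magnitude $|g|$ is the maximum norm.

The letter $C$ denotes sufficiently large constants. We assume $\epsilon\ge1/N$, since otherwise the table can be stored outright. All tolerances below are then at least $N^{-O(1)}$, so $O(\log N)$ bits of precision suffice.

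Fix $a\le n_1$ and $b\le n_2$, and put
$$H_1=\frac{\epsilon a}{C\log N},\qquad H_2=\frac b{C\log N},\qquad \ell(r)=\frac{|r_1|}{H_1}+\frac{|r_2|}{H_2}\quad(r\in\mathbb Z^2).$$
A displacement $r$ is *forward* if its column component $r_2$ is nonnegative.

**Definition 1** *For $T,U\in\mathbb Z^2$, let*
$$\|f\|_T=\Big(\sum_{r\text{ forward}}\exp(-p\,\ell(r))\,\|f(T-r)\|_p^p\Big)^{1/p},\qquad \rho(T,U)=\|x-x(\cdot+U-T)\|_T .$$

So $\rho$ is a pseudometric that compares the data to the left of two positions. For forward $s$, the triangle inequality for $\ell$ gives
$$\|f\|_{T-s}\le \exp(\ell(s))\|f\|_T,\qquad \rho(T-s,U-s)\le\exp(\ell(s))\rho(T,U).\tag1$$

A *piece* is a subtable with at most $\lceil H_1\rceil$ rows and $\lceil H_2\rceil$ columns. Its *corner* $T$ is its bottom right position. Every position of a piece $I$ has the form $T-r$ with $r$ forward and $\ell(r)<2$. Hence $\|f\|_{p,I}\le8\|f\|_T$.

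**Parameters.** Let $k=\lceil C\log N\rceil$ and $\Lambda=C\log N$, and let $M$ be the least power of two above $300k^3\Lambda$. We then choose, in this order:

- an accuracy $\delta$, in Theorem 9;
- a tolerance $\eta$, in Lemma 3;
- an integer $R$, in Theorem 8;
- $h=1/(Ck^3R\Lambda)$.

Each of $1/\delta$, $1/\eta$, $R$ and $1/h$ is $\tilde O(1)$, and no choice depends on a later one.

### 3.2. Sketch Definition

All sketches built from the same random choices can be compared with one another. The random choices need not be stored.

**Lemma 2** *Let $\Phi,\Psi$ be real arrays indexed by a table position and a key of $\tilde O(1)$ bits, with $N^{O(1)}$ nonzero entries. For $0<\xi<1$, each has a sketch of $\tilde O(\xi^{-O(1)})$ bits with the following property. Given rectangles $I$ and $I+s$ in the table, and efficiently computable weights $W(\kappa)\in[-1,1]$, the two sketches estimate*
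$$\sum_{t\in I}\sum_\kappa W(\kappa)\Phi(t,\kappa)\Psi(t+s,\kappa)$$
*within $O(\xi)\|\Phi\|_2\|\Psi\|_2$, with probability at least $0.99$.*

**Proof:** Store the two norms and normalize both to 1. For each integer $0\le j\le\xi^{-2}$, mark the first horizontal cut having squared mass at least $j\xi^2$ of $\Phi$ above it. Mark vertical cuts likewise. Any cut can be moved to a marked one across squared mass at most $\xi^2$. So there are $O(\xi^{-8})$ marked rectangles, and one of them, $I'$, satisfies $\|\Phi1_I-\Phi1_{I'}\|_2\le2\xi$. Regard shifts as cyclic. By Cauchy–Schwarz, replacing $I$ with $I'$ changes the sum by at most $2\xi$.

For each key, take the unitary Fourier transform over $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. Let $F$ and $G$ be the transforms of $\Phi1_{I'}$ and $\Psi$. The sum becomes $\sum_\omega w_\omega\overline{F_\omega}G_\omega$, where $\omega$ ranges over frequency–key pairs. The coefficient $w_\omega$ has modulus at most 1 and is known at query time.

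Now use threshold sampling [7]. Draw shared independent uniform numbers $r_\omega\in[0,1]$, and keep $F_\omega$ if $r_\omega\le|F_\omega|^2/\xi^2$. Do this for every marked rectangle and for the whole array. The index $\omega$ is kept for both $F$ and $G$ with probability
$$\pi_\omega=\min(1,|F_\omega|^2/\xi^2,|G_\omega|^2/\xi^2).$$
Summing $w_\omega\overline{F_\omega}G_\omega/\pi_\omega$ over common indices gives an unbiased estimate. Its variance is at most $\xi^2\sum_\omega\max(|F_\omega|^2,|G_\omega|^2)\le2\xi^2$. Each sample has expected size at most $\xi^{-2}$, and we truncate it at $C\xi^{-2}$. The inequalities of Chebyshev and Markov finish the proof. $\square$

The next lemma handles an $L_p$ norm with a linear term whose coefficients arrive with the query. It is essential that $\eta$ does not depend on $K$.

**Lemma 3** *There is $\eta>0$, depending only on $p,k,M,\delta$ and with $1/\eta=\tilde O(1)$, such that the following holds for every $K=\tilde O(1)$. Each pair $(f,g)$ of arrays on the table, with $f$ real, $g$ valued in $\mathbb R^k$, $\|f\|_p\le K$ and $\|g\|_p\le M$, has a sketch of $\tilde O(1)$ bits. Given sketches of $(f,g)$ and $(f',g')$, rectangles $I$ and $I+s$, and $e\in\mathbb Z^k$ with $\|e\|_1\le M$, put*
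$$z=f-f'(\cdot+s)+\langle e,g\rangle .$$
*If $\|z\|_{p,I}\le M$ and $\|g-g'(\cdot+s)\|_{p,I}\le\eta$, then $\|z\|_{p,I}^p$ can be estimated within $\delta$, in $\tilde O(1)$ time, with probability at least $0.9$.*

**Proof:** Let $\delta_1=\delta/(8p(2M)^{p-1})$. Changing $z$ by at most $4\delta_1$ in norm changes $\|z\|_{p,I}^p$ by at most $\delta/2$. Let $\tau=N^{-C}$.

*Rounding.* Round the entries of $f$ towards zero with relative precision $\delta_1/(2K)$, and replace those of magnitude below $\tau$ by zero. This changes $f$ by at most $\delta_1$ in norm. The rounded values lie in a fixed set $\mathcal A$ of size $\tilde O(1)$.

To round $g$, let $\zeta$ be the largest power of two below $\delta_1/(4M^2)$. Draw shared uniform $\omega_0\in[0,1)$ and $\omega\in[0,1)^k$. For a nonzero vector $g$ define
$$\theta=2^{\lfloor\log_2|g|+\omega_0\rfloor},\qquad Q(g)=\zeta\theta\,\lfloor g/(\zeta\theta)+\omega\rfloor,$$
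except that $Q(g)=0$ if $\theta<\tau$. Put $Q(0)=0$. Then $|Q(g)|\le2|g|$ and $|Q(g)-g|\le2\zeta|g|+2\tau$. So rounding changes $\langle e,g\rangle$ by at most $\delta_1$ in norm. For $g\ne0$ we also have
$$\Pr[Q(g)\ne Q(g')]\le\frac{Ck|g-g'|}{\zeta|g|}.\tag2$$
This is trivial if $|g-g'|>|g|/2$. Otherwise the two scales $\theta$ differ with probability at most $3|g-g'|/|g|$. Given a common scale, which exceeds $|g|/2$, each coordinate differs with probability at most $|g-g'|/(\zeta\theta)$.

At a cell of $I$, let $\alpha,\beta,\gamma,\gamma'$ be the rounded values of $f$, $f'(\cdot+s)$, $g$ and $g'(\cdot+s)$. By (2) and Hölder's inequality,
$$\mathbb E\,\big\|1[\gamma\ne\gamma']\langle e,\gamma\rangle\big\|_{p,I}^p\le(2M)^p\,\frac{Ck}{\zeta}\,M^{p-1}\eta .$$
Choose $\eta$ to make this at most $\delta_1^p/100$. With probability at least $0.99$, the array $\tilde z=\alpha-\beta+1[\gamma=\gamma']\langle e,\gamma\rangle$ is then within $4\delta_1$ of $z$ on $I$.

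*Reduction to correlations.* Write
$$|\tilde z|^p=|\alpha|^p+|\beta|^p+F_1(\alpha,\beta)+1[\gamma=\gamma']F_2(\alpha,\beta,\gamma),$$
where $F_1=|\alpha-\beta|^p-|\alpha|^p-|\beta|^p$ and $F_2=|\alpha-\beta+\langle e,\gamma\rangle|^p-|\alpha-\beta|^p$. With $\mu=\max(|\alpha|,|\beta|)$, the mean value theorem gives
$$|F_1|\le C\min(|\alpha|,|\beta|)\mu^{p-1},\qquad |F_2|\le CM^p|\gamma|\max(\mu,|\gamma|)^{p-1}.$$
Replace $F_1$ by zero when $\min(|\alpha|,|\beta|)<\sigma\mu$, and replace $F_2$ by zero when $|\gamma|<\sigma\mu$. The total change is $O(\sigma M^pK^p)$, which is at most $\delta/4$ for a suitable $\sigma$ with $1/\sigma=\tilde O(1)$. After this,
$$|F_1|\le\tilde O(1)\,|\alpha|^{p/2}|\beta|^{p/2},\qquad |F_2|\le\tilde O(1)\,|\gamma|^p .$$

Each of the four sums is now an instance of Lemma 2. Below, $i$ is the coordinate of a cell.

- For $|\alpha|^p$, use key $i$, shift zero and $\Phi=\Psi=|\alpha|^{p/2}$. Treat $|\beta|^p$ in the same way.
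- For $F_1$, use keys $(i,\alpha,\beta)$. The first array places $|\alpha|^{p/2}$ under its own $\alpha$ and every $\beta\in\mathcal A$. The second places $|\beta|^{p/2}$ under its own $\beta$ and every $\alpha\in\mathcal A$. The weight is $F_1/|\alpha\beta|^{p/2}$.
- For $F_2$, use keys $(i,\alpha,\beta,\gamma)$. The first array places $|\gamma|^{p/2}$ under its own $\alpha,\gamma$ and every $\beta$. The second places $|\gamma'|^{p/2}$ under its own $\beta,\gamma'$ and every $\alpha$. The weight is $F_2/|\gamma|^p$.

We read $0/0$ as zero. All weights and all $L_2$ norms are $\tilde O(1)$, so some $\xi$ with $1/\xi=\tilde O(1)$ makes the remaining error at most $\delta/4$. Each pair stores the sketches for both roles. The total failure probability is at most $0.05$. $\square$

### 3.3. Moving Similar Regions Together

Cut the table into *blocks* of $\lceil hH_1\rceil$ rows and $\lceil hH_2\rceil$ columns. There are $\tilde O(N/(ab))$ blocks, each of $\ell$-diameter less than $2h$. Fix one position in each block, called an *anchor*. The *zone* of an anchor $B$ is $\{V\in\mathbb Z^2:\ell(V-B)\le\Lambda h\}$. A *segment* is a run of consecutive columns of a block.

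**Lemma 4** *In randomized polynomial time, each block can be cut into at most $\Lambda$ segments, and each segment given an anchor and an offset $o$, as follows. Write $c(T)=T+o$ for $T$ in the segment.*

1. *Every $c(T)$ lies in the zone of the segment's anchor, and $\rho(T,c(T))\le\Lambda$.*
2. *If $\rho(T,U)\le1$, then $T$ and $U$ receive the same anchor with probability at least $0.98$.*

**Proof:** Following [11], give each anchor an independent exponential variable $Z_B$ of mean 600. With probability at least $0.99$ all are at most $\Lambda-5$; otherwise start again. Define
$$\psi(T,B)=\min_{V\in\mathbb Z^2}\big(\rho(T,V)+\ell(V-B)/h\big),\qquad \varphi(T)=\min_B\big(\psi(T,B)-Z_B\big).$$
Both are 1-Lipschitz in $T$ with respect to $\rho$. Taking the anchor of $T$'s own block and $V=T$ shows that $5-\Lambda\le\varphi(T)\le2$. Only $V$ in the zone of $B$ can attain the minimum defining $\varphi$, so the computation is polynomial.

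Scan each block from right to left. In the first unassigned column, choose a *leader* $T_0$ minimizing $\varphi$. Its segment consists of that column and the following ones, up to but excluding the first that contains a value below $\varphi(T_0)-1$. The values of successive leaders drop by more than 1, so there are at most $\Lambda$ segments.

Let $B$ and $V$ attain the minima for $T_0$. Give the segment anchor $B$ and offset $V-T_0$. Note that $\psi(T_0,B)\le\Lambda-3$. For $T$ in the segment, $T_0-T$ is forward and has length less than $2h$. By (1) and the choice of $h$,
$$\rho(T,c(T))+\ell(c(T)-B)/h\le\exp(2h)\rho(T_0,V)+\ell(V-B)/h+2\le\psi(T_0,B)+3\le\Lambda .$$
This proves the first claim. It also gives $\psi(T,B)-Z_B\le\varphi(T_0)+3\le\varphi(T)+4$.

If $\rho(T,U)\le1$ and $U$ receives anchor $B'$, the Lipschitz property gives $\psi(T,B')-Z_{B'}\le\varphi(T)+6$. So $B=B'$ whenever the minimum defining $\varphi(T)$ beats all other terms by more than 6. For each anchor, memorylessness shows that winning by more than 6 is at least $\exp(-6/600)$ times as likely as winning. Summing over anchors gives probability at least $0.99$. The restart costs at most another $0.01$. $\square$

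Similar positions now map into a common zone, but their images may differ. The difference is an approximate period of the data there. We show that a few periods generate all the others. Write $\mathrm{col}(V)$ for the column of $V$.

**Lemma 5** *Each zone has at most $k$ forward vectors $d_1,d_2,\dots$, of length at most $2\Lambda h$, and columns $q_1\ge q_2\ge\cdots$, with the following properties. Let $j(V)=\#\{i:q_i\ge\mathrm{col}(V)\}$, and let $V,V'$ lie in the zone.*

1. *$\rho(V,V-d_i)\le6\Lambda$ for all $i\le j(V)$.*
2. *If $V-V'$ is forward and $\rho(V,V')\le3\Lambda$, then $V-V'$ is a combination of $d_1,\dots,d_{j(V)}$ with coefficients in $\{-1,0,1\}$.*

**Proof:** List the pairs $(V,V')$ satisfying the hypothesis of the second claim, in nonincreasing order of $\mathrm{col}(V)$. If $V-V'$ is not such a combination of the vectors kept so far, keep it as the next $d_i$, with $V_i=V$ and $q_i=\mathrm{col}(V)$. This ensures the second claim.

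The subset sums of the kept vectors are distinct, since a coincidence would express some vector through earlier ones. If $m$ vectors are kept, then $2^m\le(2mN+1)^2$, so $m\le k$.

For $i\le j(V)$, the displacement $V_i-V$ is forward and has length at most $2\Lambda h$. The first claim now follows from (1). $\square$

Searching all combinations would take polynomial time per query. A slightly longer combination can be found much faster.

**Lemma 6** *Given $d_1,\dots,d_j$ as above, one can compute $\tilde O(1)$ bits in polynomial time that support the following operation in $\tilde O(1)$ time. On input $d$, it either fails or returns $e\in\mathbb Z^j$ with $\sum e_id_i=d$ and $\|e\|_1\le2k^3$. It does not fail if $d$ has a representation $e^\circ\in\{-1,0,1\}^j$.*

**Proof:** We use two known facts. If a lattice of rank $m$ has shortest nonzero vector of length $\lambda_1$, its dual has $m$ independent vectors of length at most $m/\lambda_1$ [2]. Shortest vectors and shortest independent sets can be computed in time $2^{O(m)}$ times a polynomial in the input length [10]. Here $m\le k=O(\log N)$.

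Let $L=\{w\in\mathbb Z^j:\sum w_id_i=0\}$. Choose $v_1,v_2,\dots\in L$ for as long as some vector of $L$ has a nonzero component of Euclidean length at most $3k^{3/2}$ orthogonal to those already chosen. Size-reduce each against its predecessors. Let $\pi$ be the projection orthogonal to all the $v_i$. Every nonzero vector of the lattice $\pi L$ is longer than $3k^{3/2}$. Its dual therefore has independent vectors $w_i$ of length below $1/(3\sqrt k)$ that span the same space. Store the $d_i$, $v_i$ and $w_i$.

Given $d$, find any integer representation $e'$ by solving an integer linear system. Since $e'-e^\circ\in L$, each $\langle w_i,e'-e^\circ\rangle$ is an integer, and it lies within $1/3$ of $\langle w_i,e'\rangle$. Rounding thus determines $\pi(e'-e^\circ)$. Solve a second integer system to find a vector of $L$ with this projection, and subtract it from $e'$. The result represents $d$ and has projection $\pi e^\circ$.

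Finally, reduce it against the $v_i$ by nearest-plane rounding [1]. The resulting $e$ satisfies $\|e\|_2^2\le k+k\cdot9k^3/4\le4k^4$, so $\|e\|_1\le2k^3$. On arbitrary input, we check the output and fail if it is invalid. $\square$

### 3.4. Combining Sketches

A combination of periods expresses a difference of subtables as a sum of many shifted arrays. For $p=2$, pairwise inner products would give its norm. For general $p$ we average the table along its periods, so that all intermediate terms collapse into one linear term.

Fix a zone and an index $j$. For $i\le j$ let $(P_if)(T)=f(T-d_i)$, and define
$$A_i=\frac1R\sum_{m=0}^{R-1}P_i^m,\qquad y=A_1\cdots A_jx,\qquad g_i=(1-P_i)y .$$
Let $g=(g_1,\dots,g_j)$, padded with zeros to length $k$.

**Lemma 7** *Let $V,V'$ lie in the zone, with $j(V),j(V')\ge j$. Then $\|x-y\|_V\le12kR\Lambda$ and $\|g\|_V\le12k\Lambda$. If $V-V'=\sum_{i\le j}e_id_i$ with $\|e\|_1\le2k^3$, then $\rho(V,V')\le24k^3\Lambda$, and both*
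$$\|g-g(\cdot+V'-V)\|_V\qquad\text{and}\qquad\|y-y(\cdot+V'-V)-\langle e,g\rangle\|_V$$
*are $O(k^6\Lambda/R)$.*

**Proof:** The following bounds hold in the norm at either $V$ or $V'$. Put $\nu=6\Lambda$, so that $\|(1-P_i)x\|\le\nu$ by Lemma 5. A *word* is a product of the commuting operators $P_i$. By (1) and the choice of $h$, every word of length at most $kR+2k^3$ has operator norm at most 2.

For such a word $P$ of length $m$, telescoping writes $1-P$ as a sum of $m$ terms $P'(1-P_i)$, with $P'$ a shorter word. Hence
$$\|(1-P)x\|\le2m\nu.\tag3$$
Since $y$ is an average of words of length at most $kR$ applied to $x$, we get $\|x-y\|\le2kR\nu$ and $\|g_i\|\le2\nu$. This proves the first two bounds.

Next, $(1-P_l)A_l=(1-P_l^R)/R$. Therefore $\|P'(1-P_l)g_i\|\le4\nu/R$ for every word $P'$ of length at most $2k^3$. Let $P=\prod P_i^{m_i}$ have length at most $2k^3$. Telescoping gives
$$\|(1-P)g_i\|\le8k^3\nu/R.\tag4$$
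Also, $(1-P)y-\sum m_ig_i$ is a sum of at most $2k^3$ terms $(P'-1)g_i$. So
$$\Big\|(1-P)y-\sum m_ig_i\Big\|\le16k^6\nu/R.\tag5$$

Split $e=e^+-e^-$ into its positive and negative parts. Then
$$V-\sum e_i^+d_i=V'-\sum e_i^-d_i .$$
Call this position $V_0$. Apply (3), (4) and (5) at $V$ with exponents $e^+$, and at $V'$ with exponents $e^-$.

Inequality (3) gives $\rho(V,V_0)+\rho(V',V_0)\le4k^3\nu$. Inequality (4) shows that $g_i(V-r)$ and $g_i(V'-r)$ are both within $8k^3\nu/R$ of $g_i(V_0-r)$, in the weighted norm over $r$. Subtracting the two instances of (5) shows that $y(V-r)-y(V'-r)$ is within $32k^6\nu/R$ of
$$\langle e^+,g(V-r)\rangle-\langle e^-,g(V'-r)\rangle .$$
Replacing $g(V'-r)$ by $g(V-r)$ costs at most another $32k^6\nu/R$. $\square$

We can now compare two pieces at a given scale.

**Theorem 8** *For each $\lambda$ with $1\le\lambda\le N^{O(1)}$ there is a randomized structure of $\tilde O(N/(ab))$ bits, built in polynomial time, with the following behavior. Given pieces $I$ and $I+s$ with corners $T$ and $U$, it accepts or rejects in $\tilde O(1)$ time.*

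1. *If it accepts, then $\rho(T,U)\le M\lambda$.*
2. *If $\rho(T,U)\le\lambda$, then with probability at least $0.85$ it accepts and reports $\|x-x(\cdot+s)\|_{p,I}^p$ within $2\delta\lambda^p$.*

**Proof:** Divide the table by $\lambda$, so that $\lambda=1$. Apply Lemma 4. For each zone, store the data of Lemma 5, and that of Lemma 6 for every $j$. Cut each segment into at most $k+1$ smaller segments on which $j(c(T))$ is constant.

Consider one of these segments, with offset $o$, and choose $T^*$ in its rightmost column. For every $j\le j(c(T^*))$, take the arrays $y,g$ of its zone and index $j$, and form the pair
$$f(t)=x(t)-y(t+o),\qquad \bar g(t)=g(t+o).$$
Restrict both to table positions $t$ with $T^*-t$ forward and $\ell(T^*-t)\le3$. This region contains every piece whose corner lies in the segment. Since $\exp(3)<21$, Lemmas 4 and 7 give
$$\|f\|_p\le21(\Lambda+12kR\Lambda)\le MR,\qquad \|\bar g\|_p\le21\cdot12k\Lambda\le M .$$
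Store the sketch of Lemma 3 for this pair, with $K=MR$. In total we store $\tilde O(1)$ bits per block.

At query time, reject if $T$ and $U$ have different anchors. Otherwise let $V=c(T)$ and $V'=c(U)$, exchanging the pieces if necessary so that $V-V'$ is forward. Put $j=j(V)$, and note that $j\le j(V')$. Apply Lemma 6 to $V-V'$, and reject if it fails. If it returns $e$, accept. In that case Lemmas 4 and 7 give $\rho(T,U)\le2\Lambda+24k^3\Lambda\le M$.

Suppose now that $\rho(T,U)\le1$. With probability at least $0.98$ the anchors agree. Then $\rho(V,V')\le2\Lambda+1\le3\Lambda$, so Lemmas 5 and 6 guarantee acceptance.

Let $(f,\bar g)$ and $(f',\bar g')$ be the pairs of index $j$ for the two segments. They use the same $y$. For $t=T-r\in I$ we therefore have
$$x(t)-x(t+s)=f(t)-f'(t+s)+y(V-r)-y(V'-r).$$
By Lemma 7, this differs from $z=f-f'(\cdot+s)+\langle e,\bar g\rangle$ by $O(k^6\Lambda/R)$ in norm on $I$. The same bound holds for $\|\bar g-\bar g'(\cdot+s)\|_{p,I}$. Choose $R$ so that these errors are at most $\min(\eta,\delta/C)$.

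The true difference has norm at most 8 on $I$. So $\|z\|_{p,I}\le9$, and the $p$th powers of the two norms differ by at most $\delta$. Lemma 3 now supplies the estimate, with overall probability at least $0.98\cdot0.9>0.85$. $\square$

### 3.5. Computing Distances

The two main theorems concern integer tables and any fixed $p\in[0,\infty)$. In each, the summary is built in randomized polynomial time. With probability at least $1-1/N$, it answers all the stated queries correctly, without access to the table.

**Theorem 9** *There is a summary of $\tilde O(N/(ab))$ bits that reports $D\pm\epsilon D^+$ in $\tilde O(1)$ time, for any two subtables of the same shape with height at least $a$ and width at least $b$.*

**Proof:** First let $p\ge1$, allowing vector entries as in Section 3.1. It suffices to treat $a\le u<2a$ and $b\le v<2b$, since the sizes for the pairs $(2^ia,2^jb)$ form a geometric series.

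Split each query subtable into its last $\lceil v/2\rceil$ columns and the remainder. Handle the remainder with the same construction on the left–right mirror image of the table. Cut both parts into pieces, at most $m=O(\epsilon^{-1}\log^2N)$ in all. This bound does not depend on $\delta$, $R$ or $h$.

Let $T,U$ be the corners of corresponding pieces in the right-hand parts. Suppose that $r$ is forward and $T-r$ lies outside the extended subtable. Then $|r_1|>\epsilon a$ or $r_2>b/2$, so $\ell(r)\ge(C/2)\log N$. For large $C$, all such $r$ together contribute at most 1 to $\rho(T,U)$. Hence
$$\rho(T,U)\le D^++1 .$$

Build $O(\log N)$ independent copies of Theorem 8 for each scale $\lambda=1,2,4,\dots,N^{O(1)}$. By Chernoff and union bounds, we may assume that a majority of the copies succeed for every scale and every pair of pieces with $\rho\le\lambda$.

For a given pair, find the least scale $\lambda_0$ at which some copy accepts. Then $\lambda_0\le2\max(\rho,1)$ and $\rho\le M\lambda_0$. Take the median of the estimates at scale $M\lambda_0$, counting rejections as zero. Its error is at most $2\delta(2M(D^++1))^p$.

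Choose $\delta$ so that $2m\delta(2M)^p\le(\epsilon/4)^p$. Add the estimates over all pieces, replace a negative total by zero, and take the $p$th root. The result is within $(\epsilon/4)(D^++1)$ of $D$. Report zero if it is at most $\epsilon/4$. Since $D^+$ is either zero or at least 1, the reported value is within $\epsilon D^+$ of $D$.

For $0<p<1$, Schoenberg's theorem [12] maps zero and the table values to Euclidean vectors $\phi(\cdot)$ with $\phi(0)=0$ and $\|\phi(s)-\phi(t)\|_2^2=|s-t|^p$. The vectors have dimension at most $N$ and come from a Gram matrix factorization. For $p=0$, use the vertices of a regular simplex. The desired distance is a fixed power of the $L_2$ distance in the transformed table. Apply the case $p=2$, with $\epsilon$ reduced by a constant factor. $\square$

**Theorem 10** *There is a summary of $\tilde O(N/b)$ bits that reports $(1\pm\epsilon)D$ in $\tilde O(1)$ time, for any two subtables of the same shape with width at least $b$ and any height.*

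**Proof:** If $p<1$, first apply the map $\phi$ and work with $p=2$. For each $i\le\log_2n_1$, form a table whose entry at $(r,t)$ concatenates $x(r,t),\dots,x(r+2^i-1,t)$. Its entries have dimension at most $N^2$. Apply the vector form of Theorem 9 to it, with $a=1$.

For a query of height 1 no rows are added, since $\lfloor\epsilon\rfloor=0$, and so $D^+=D$. We thus have relative error estimates between any two strips of height $2^i$ and width at least $b$. Split the query into $O(\log N)$ strips according to the binary expansion of its height, and add the $p$th powers of the estimates. $\square$

## 4. Lower Bounds

We plant independent bits in the table and recover each with one query. A summary from which any chosen one of $m$ uniform bits can be recovered with probability $2/3$ needs $\Omega(m)$ bits, by Fano's inequality. The bounds therefore apply to randomized summaries with any query time.

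**Theorem 11** *Let $n_1\ge4a$ and $n_2\ge4b$, and allow only queries of shape $a\times b$.*

1. *Deciding whether $D=0$ in a binary table needs $\Omega(N/\max(a,b))$ bits.*
2. *Reporting $D\pm\epsilon D^+$ needs $\Omega(N/(ab))$ bits for every $p$.*
3. *Let $m=\lfloor1/(4\epsilon)\rfloor$, and allow entries of magnitude $m+1$. Reporting $D\pm\epsilon D^+$ needs $\Omega\big(\frac N{ab}\min(ab,m^p)\big)$ bits for $1\le p<\infty$, and $\Omega(N)$ bits for $p=\infty$.*

**Proof:** For the first claim, assume by symmetry that $a\le b$. Cut the table into regions of size $2a\times2b$. In each, plant $a$ bits at positions $(a+i,\,b+a+1-i)$ for $1\le i\le a$, and put zeros elsewhere. The $a\times b$ subtable whose bottom right corner holds the $i$th bit contains no other planted bit. Comparing it with the all-zero top left subtable of the region reveals that bit. There are $\Omega(N/b)$ bits in all.

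For the other claims, use regions of size $4a\times2b$ and reserve one of them. In each remaining region, let $X$ consist of rows $a+1,\dots,2a$ and columns $1,\dots,b$. Entries outside these subtables are zero unless stated otherwise. Planting one bit in each $X$, and comparing $X$ with a zero subtable of the reserved region, proves the second claim.

For the third, plant $J=\min(ab,\lfloor m^p\rfloor)$ signs $\pm1$ in each $X$. Put the single value $m+1$ at position $(2a,b)$ of the reserved region. Choose $Y$ in that region so that this value is aligned with any desired sign of $X$. All added rows are zero, so $D^+=D$. According to the sign, $D^p$ equals $m^p+J-1$ or $(m+2)^p+J-1$. By convexity, the ratio of these values is at least
$$\frac{(m+2)^p+m^p}{2m^p}\ge\Big(1+\frac1m\Big)^p .$$
Since $1+1/m>(1+\epsilon)/(1-\epsilon)$, the answer reveals the sign. For $p=\infty$, take $J=ab$; the two distances are then $m$ and $m+2$. $\square$

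## 5. Conclusion

For every fixed finite $p$, the approximate distances between large subtables can be stored in far less space than the table and retrieved quickly. Up to polynomial factors in $\log N$ and $1/\epsilon$, the cost is $N/\max(a,b)$ bits with sharp edges, and $N/(ab)$ bits when the error may be charged to a thin margin.

These results are asymptotic. The exponent hidden in $\tilde O$ is large, we have not optimized it, and we report no experiments. Theorem 11 shows that it must be at least $p$ for $p\ge1$, and its exact value remains open. It also remains open whether the summaries can be built in nearly linear time, as the sketch pool of [6] can.
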